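\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\omega}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\Large Two Completeness Theorems for Correlations of Data\\ on Finite Homogeneous Spaces}
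\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim (2012) embeds data with equivalences under a finite permutation group by computing a correlation of order $\w$ and then applying a linear map. His guarantees assume that the correlation tells inequivalent data apart. For generic data indexed by the group itself, order three suffices (Kakarala, 1992). Lim asked for a corresponding result on homogeneous spaces, where points have nontrivial stabilizers. We give examples that force a high order, and prove matching upper bounds for generic data.

Our first theorem concerns spaces whose stabilizers have size at most $s$ and whose number of points is large in terms of $s$. For each $\w\ge3$, the correlations up to order $\w$ determine generic data exactly up to Wielandt's $\w$-closure of the group. On such spaces the triple-correlation is therefore generically complete if $s\le3$, it can fail if $s=4$, and the worst-case order is exactly $\max(3,\lfloor\log_2s\rfloor+2)$. Our second theorem drops the assumption on the number of points. For all large $s$, the worst-case order is then exactly $m(m-1)/2$, where $m$ is the largest integer with $(m-1)!/2\le s$. Only the alternating group on $m$ points attains it.
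\end{abstract}

\section{Introduction}

Many data sets are indexed by a finite set $\X$ on which a group $\G$ of relabellings acts transitively. A signal on a polygon may be rotated or reflected, and a weighted graph may have its nodes renamed. Such a set $\X$ is called a \emph{homogeneous space}. To compress the data, one wants a description that forgets the relabelling and keeps everything else.

Lim~\cite{Lim} proposed to compute a tensor invariant $\F_\w$, which on a homogeneous space is the correlation of order $\w$, and then to reduce its dimension linearly. He proved analogues of the Whitney embedding theorem and the Johnson--Lindenstrauss lemma for this scheme. Both assume that $\F_\w$ discriminates between the inequivalent points of the data set. Evaluating $\F_\w$ takes $n^\w$ operations, where $n=\#\X$, and the general guarantee available in~\cite{Lim} uses all orders up to $\#\G$. The usefulness of the scheme thus depends on how far the order can be lowered.

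When the stabilizer $\St$ of a point is trivial, Kakarala's theorem~\cite{Kakarala} shows that order three suffices for generic data. As Kondor observed~\cite{Kondor}, the invertibility hypothesis of that theorem fails for data lifted from a space with a nontrivial stabilizer. The supplementary material of~\cite{Lim} ends by asking for a completeness result for the triple-correlation on such spaces. We answer this question for spaces that are large compared with their stabilizers, and we determine how high a stabilizer of a given large size can push the order.

\textbf{Main results:}
Let $\w^*$ be the least order such that the correlations up to that order determine generic data up to $\G$. Suppose that $\#\St\le s$. The order-$\w$ correlation depends on $\G$ only through its orbits on $\w$-tuples. Hence it cannot detect any permutation that preserves these orbits. Theorem~\ref{thm:large} shows that nothing else is lost on generic data, for every $\w\ge3$, once $n$ is large in terms of $s$. This gives the exact value of $\w^*$ for each such space, and the sharp bound
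\[
\w^*\le\max(3,\lfloor\log_2s\rfloor+2).
\]
If non-identity elements fix few points, the theorem gives $\w^*=3$ even for stabilizers as large as a small power of $n$.

Theorem~\ref{thm:all} treats all $n$. For large $s$ it finds the exact maximum of $\w^*$, which is $(\frac12+o(1))(\ln s/\ln\ln s)^2$. If the natural actions of the alternating groups are excluded, the sharp constant drops from $\frac12$ to $\frac14$.

\textbf{Significance of this work:}
For generic data, the order that the embeddings of~\cite{Lim} require is bounded in terms of the stabilizer alone, however large the group is. Below the stated orders, our examples give almost every data point an inequivalent partner with the same invariant. No second embedding step, of any dimension, can separate the two. The upper bounds exclude an algebraic hypersurface of data points. They are uniqueness statements, and do not provide an inversion algorithm.

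\textbf{More discussion on related prior work:}
Generic recovery of orbits from low-degree invariants was studied systematically by Bandeira et al.~\cite{Bandeira}. Edidin and Katz proved that degree three suffices for representations that contain the regular one~\cite{EK1}, and they treated the dihedral group acting on a polygon, where $\#\St=2$~\cite{EK2}. These are the closest precedents of Theorem~\ref{thm:large}. We know of no earlier degree-three theorem that covers arbitrary groups with nontrivial stabilizers.

The best general tool known to us is due to Blum-Smith and Derksen~\cite{BD}. They show that degree $2D+1$ suffices if the polynomials of degree at most $D$ span the rational functions over the invariant field. Combined with a base of $\G$, this gives an order $O(\log^2s)$, and it cannot give less than five when $\St$ is nontrivial. G\"obel's bound $\max(n,\binom n2)$ generates all invariants of a permutation group~\cite{Gobel}, but it grows with $n$. Its extremal example, the alternating group, is classical. What Theorem~\ref{thm:all} adds is that no space with a stabilizer of the same large size is worse. Separating all data points, rather than generic ones, is a different problem; see~\cite{Hordan} for recent work.

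Our first proof passes from a rank condition on a differential to global uniqueness. Results of this kind are known for tensor decompositions~\cite{CM}, but the mechanism here is different: we delete one irreducible summand of the data space at a time. Our second proof uses a Gram matrix argument of the kind in~\cite{BD}, a colouring procedure adapted from Tymoczko~\cite{Tym}, and two theorems on permutation groups~\cite{DHM,PS}.

\textbf{Organization:}
Section~\ref{sec:prelim} gives the definitions and the examples that supply the lower bounds. Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:proofs} proves them. Three elementary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Homogeneous spaces and their correlations:}

Throughout, $\G\le\Sym(\X)$ is a transitive group on $n$ points, $\G_x$ is the stabilizer of $x$, and $\St$ is any one of these stabilizers. Thus $\#\G=n\cdot\#\St$. A data point is a function $a\in\R[\X]$, and $(ga)(x)=a(g^{-1}x)$. We write $e_x$ for the indicator of $x$. The \textbf{correlation of order $\w$} of $a$ is
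\begin{equation}\label{eq:corr}
\A_a(x_1,\dots,x_\w)=\sum_{g\in\G}a(gx_1)\cdots a(gx_\w).
\end{equation}
Up to positive constants, these numbers are the coordinates of $\F_\w(a^{\otimes\w})$ in~\cite{Lim}. As polynomials in $a$, they span the homogeneous invariants of degree $\w$.

Write $a\sim_\w b$ if $a$ and $b$ have the same correlations of all orders up to $\w$. Summing \eqref{eq:corr} over $x_\w$ gives the correlation of order $\w-1$ times $\sum_xa(x)$. So for real data with nonzero sum, order $\w$ alone determines the lower orders if $\w$ is odd. If $\w$ is even, it does so up to replacing $a$ by $-a$.

We also allow complex data. A statement holds for \textbf{generic} $a$ if it holds for all $a\in\C[\X]$ outside the zero set of a nonzero polynomial. The order $\w$ is \textbf{complete} if, for generic $a$, every $b\in\C[\X]$ with $b\sim_\w a$ lies in $\G a$. Note that $b$ is unrestricted. The least complete order is denoted $\w^*$. Our upper bounds apply in particular to almost every real $a$, and our lower bounds give real partners for almost every real $a$. Both theorems therefore also hold if only real data are admitted.

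For $n\ge3$ we have $\w^*\ge3$. Indeed, if $\bar a$ is the mean of $a$, then $2\bar a-a\sim_2a$, and the linear map $a\mapsto2\bar a-a$ is not a permutation.

\subsection{Permutations that correlations cannot detect:}

Following Wielandt~\cite{Wielandt}, the \textbf{$\w$-closure} $\G^{(\w)}$ is the group of all permutations of $\X$ that preserve each $\G$-orbit on $\X^\w$. Let $\cl(\G)$ be the least $\w$ with $\G^{(\w)}=\G$.

A \emph{base} is a tuple of points fixed only by the identity. Choosing each new point so that it at least halves the stabilizer gives a base of length $r\le1+\lfloor\log_2\#\St\rfloor$. An element of $\G^{(r+1)}$ can be multiplied by an element of $\G$ so that it fixes the base. It then fixes every point $x$, as one sees by appending $x$ to the base. This is Wielandt's argument, and it gives
\begin{equation}\label{eq:cl}
\cl(\G)\le\lfloor\log_2\#\St\rfloor+2.
\end{equation}

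A \textbf{labelling} is a function $c:\X\to\{0,1,2,\dots\}$, and its \textbf{weight} is $|c|=\sum_xc(x)$. Labellings are the exponent vectors of monomials. Let $\Hh_\w$ be the group of permutations that preserve each $\G$-orbit of labellings of weight at most $\w$. Clearly $\G\le\G^{(\w)}\le\Hh_\w$. Call the order $\w$ \textbf{rigid} if, for generic $a$, every $b\sim_\w a$ is a rearrangement of the entries of $a$.

\begin{proposition}\label{pro:H}
We have $\pi a\sim_\w a$ for all $\pi\in\Hh_\w$ and all $a$. If $\w$ is rigid, then $\{b:b\sim_\w a\}=\Hh_\w a$ for generic $a$. Hence $\w$ is complete if and only if it is rigid and $\Hh_\w=\G$.
\end{proposition}

\begin{proof}
Each polynomial \eqref{eq:corr} is a positive multiple of the sum of one orbit of monomials. So $\Hh_\w$ consists exactly of the permutations that fix all these polynomials up to degree $\w$. For any other permutation $\pi$, the relation $\pi a\sim_\w a$ imposes a nontrivial polynomial condition on $a$. Finally, a generic $a$ has distinct entries, so $\Hh_\w a=\G a$ only if $\Hh_\w=\G$.
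\end{proof}

\begin{example}\label{eg:parity}\textbf{[Periodic data with a parity constraint]:}
Fix $m\ge3$ and $\ell\ge1$, and let $\X=\mathbb Z_2\times\mathbb Z_{m\ell}$. A vector $v\in\mathbb Z_2^m$ acts by $(\epsilon,i)\mapsto(\epsilon+v_{i\bmod m},\,i)$. Let $\G$ be generated by the vectors with coordinate sum zero and by the shift $i\mapsto i+1$. Then $\#\G=2^{m-1}m\ell$ and $\#\St=2^{m-2}$. On any $m-1$ points, a vector with sum one agrees with a vector with sum zero. Hence $\G^{(m-1)}\ne\G$, and $\w^*\ge m=\log_2\#\St+2$ for every $\ell$.
\end{example}

\begin{example}\label{eg:alt}\textbf{[Alternating data]:}
Let $\G=\Alt_m$ act on $m\ge3$ points, so that $\#\St=(m-1)!/2$. A labelling of weight less than $\binom m2$ repeats a value, so a transposition fixes it. Thus $\Hh_\w=\Sym_m$ for $\w<\binom m2$. The first $m$ power sums and the Vandermonde determinant determine the orbit. So $\w^*=\binom m2$.
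\end{example}

\begin{example}\label{eg:two}\textbf{[Two blocks with equal signs]:}
Let $\X$ consist of two copies of $\{1,\dots,m\}$, with $m\ge3$. Let $\G$ be generated by the exchange of the copies and by the pairs of permutations with equal signs. It has index two in $\Sym_m\wr\Sym_2$, and $\#\St=(m!)^2/(2m)$. A labelling of weight less than $m(m-1)$ is fixed by a transposition within one block, and this transposition is not in $\G$. So the two groups have the same orbits on such labellings, and $\w^*\ge m(m-1)$.
\end{example}

\section{Two Theorems on the Order of Complete Correlations}\label{sec:main}

\subsection{When is the triple-correlation complete?}

\begin{theorem}\label{thm:large}
There are a function $n_0$ and an absolute constant $n_1$ with the following property. Let $\G$ be a transitive group on $n$ points with $\#\St\le s$. Assume that one of the following holds:
\begin{itemize}
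\item[(a)] $n\ge n_0(s)$;
\item[(b)] $n\ge n_1$, $n\ge(s\ln n)^{100}$, and no non-identity element fixes more than $n/(s\ln n)^{100}$ points.
\end{itemize}
Then for every $\w\ge3$ and generic $a$,
\[
\{b\in\C[\X]:b\sim_\w a\}=\G^{(\w)}a .
\]
Consequently
\[
\w^*=\max(3,\cl(\G))\le\max(3,\lfloor\log_2s\rfloor+2),
\]
and under (b) we have $\w^*=3$. For every $s$, the upper bound is attained with $n$ arbitrarily large.
\end{theorem}

We make three comments. First, on these spaces the triple-correlation is complete exactly when $\G^{(3)}=\G$. In that case $\F_3$ is one-to-one on the orbits of real data outside a hypersurface, which is the hypothesis needed in~\cite{Lim}. By \eqref{eq:cl} this always happens when $\#\St\le3$. Example~\ref{eg:parity} with $m=4$ shows that it can fail when $\#\St=4$.

Second, some size assumption is needed. The group $\Alt_4$ on four points has $\#\St=3$ and $\w^*=6$. The function $n_0$ that our proof gives grows very quickly.

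Third, case (b) covers all large Frobenius groups with $\#\St\le n^{1/101}$, because their non-identity elements fix at most one point. We have not optimized this exponent, but it cannot be raised to $1$. The affine group of the field with $p$ elements is a Frobenius group with $\#\St=p-1$. For a prime $p\ge11$ it has at most $5+(p-1)/2<p$ orbits of monomials of degrees $1$ to $3$. So the generic classes of $\sim_3$ have positive dimension.

\subsection{How high an order can a stabilizer force?}

\begin{theorem}\label{thm:all}
Consider all transitive groups with $\#\St\le s$, on any number of points. Put $\mu=\ln s/\ln\ln s$.
\begin{itemize}
\item[(a)] As $s\to\infty$, all such groups other than $\G=\Alt(\X)$ satisfy $\w^*\le(\frac14+o(1))\mu^2$, uniformly. The constant $\frac14$ is best possible.
\item[(b)] Let $m$ be the largest integer with $(m-1)!/2\le s$. If $s$ is sufficiently large, the maximum of $\w^*$ over all such groups is $\binom m2=(\frac12+o(1))\mu^2$. It is attained only by $\Alt_m$ acting on $m$ points.
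\end{itemize}
\end{theorem}

Thus, for a given large bound on the stabilizer, the hardest space is a small one. Once the space is large enough, the worst-case order falls from nearly quadratic in $\log s$ to linear in $\log s$.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:large}:}

By Proposition~\ref{pro:H}, we must show that order three is rigid and that $\Hh_\w=\G^{(\w)}$. Write the triple-correlation as the tensor $T(a)=\sum_g(ga)^{\otimes3}$. Its differential is
\[
dT_a(u)=\sum_{g}g\,(a\otimes a\otimes u+a\otimes u\otimes a+u\otimes a\otimes a).
\]
Fix an orthogonal decomposition $\R[\X]=\bigoplus_jV_j$ into real irreducible $\G$-modules. The first lemma reduces rigidity to a rank condition.

\begin{lemma}\label{lem:delete}
Suppose that for each $j$ there is a point $a\in V_j^\perp$ at which $dT_a$ is injective on all of $\R[\X]$. Then order three is rigid.
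\end{lemma}

\begin{proof}
Let $P_j$ and $Q_j$ be the orthogonal projections onto $V_j$ and $V_j^\perp$, and extend everything to $\C[\X]$. Let $\Omega$ be the set of $v$ such that $dT_v$ and all the maps $dT_{Q_jv}$ are injective. By hypothesis, $\Omega$ is a nonempty Zariski open set.

The closure $Y$ of the image of $T$ is irreducible of dimension $n$. Its singular locus has smaller dimension, and so does the closure of $T(\C[\X]\setminus\Omega)$. For generic $a$, the point $T(a)$ avoids both sets and $\sum_xa(x)\ne0$. Fix such an $a$, and let $b\sim_3a$. Then $a,b\in\Omega$, and $T$ maps neighbourhoods of $a$ and of $b$ biholomorphically onto a neighbourhood of $T(a)$ in $Y$. So there is a holomorphic map $\phi$, defined near $a$ and with values in $\Omega$, such that
\[
\phi(a)=b,\qquad T(\phi(v))=T(v).
\]
We show that $\phi$ is linear.

Since $Q_j$ commutes with $\G$, applying $Q_j^{\otimes3}$ gives $T(Q_j\phi(v))=T(Q_jv)$. Differentiate in a direction $u\in V_j$. The right side has derivative zero, and $dT_{Q_j\phi(v)}$ is injective, so $Q_j\,d\phi_v(u)=0$. Thus $d\phi_v$ preserves every summand. On a small ball about $a$, therefore, $P_j\phi(v)$ depends only on $P_jv$, and $Q_j\phi(v)$ depends only on $Q_jv$.

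Next apply $Q_j\otimes Q_j\otimes P_j$ to $T(\phi(v))=T(v)$, and sum over the three positions of $P_j$. This gives
\[
dT_{Q_j\phi(v)}\big(P_j\phi(v)\big)=dT_{Q_jv}(P_jv).
\]
Hold $Q_jv=Q_ja$ fixed, so that $Q_j\phi(v)=Q_jb$. As $dT_{Q_jb}$ is injective, $P_j\phi(v)$ is a linear function of $P_jv$. This holds for all $j$. So $\phi$ is the restriction of a linear map $\Lambda$, and $T\circ\Lambda=T$ identically.

A diagonal entry of $T(v)$ equals $\#\St\cdot\sum_xv(x)^3$, so $\Lambda$ preserves this cubic. Taking Hessian determinants gives $(\det\Lambda)^2\prod_x(\Lambda v)(x)=\prod_xv(x)$. By unique factorization, $\Lambda$ is a monomial matrix. The entries of $T(v)$ sum to $\#\G\cdot(\sum_xv(x))^3$, so the nonzero entries of $\Lambda$ all equal the same cube root of unity. This root is $1$, because $\sum_xb(x)=\sum_xa(x)\ne0$. Hence $b=\Lambda a$ is a rearrangement of $a$.
\end{proof}

To verify the rank condition we must handle group elements with many fixed points. Consider a $\G$-invariant partition of $\X$ into $k$ classes, and put
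\[
N=ks\ln n,\qquad \beta=N^{-100}.
\]
The partition is \textbf{admissible} if the class size $n/k$ is at least $1/\beta$ and, for each $g\in\G$ and each class $C$, either $g$ fixes $C$ pointwise or $g$ fixes at most $\beta\cdot\#C$ points of $C$. Under hypothesis (b), the partition with one class is admissible. Hypothesis (a) is covered by the next lemma.

\begin{lemma}\label{lem:partition}
If $\#\St\le s$ and $n$ is sufficiently large in terms of $s$, an admissible partition exists.
\end{lemma}

For the rest of this subsection, fix an admissible partition. We assume that $n$, and hence $N$, exceeds a large absolute constant. Call a tuple of points \textbf{scattered} if
\begin{itemize}
\item[(i)] its points are distinct;
\item[(ii)] its unordered pairs lie in distinct $\G$-orbits;
\item[(iii)] whenever two of its points lie in one class, every $g\in\G$ that fixes both fixes that class pointwise.
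\end{itemize}

\begin{lemma}\label{lem:scatter}
Let $z_1,\dots,z_r$ be independent, each uniform on some class, except that $z_1$ may be a fixed point of $\X$. Then $(z_1,\dots,z_r)$ is scattered with probability at least $1-4r^4s\beta$.
\end{lemma}

Lemmas~\ref{lem:partition} and~\ref{lem:scatter} are proved in the Appendix. The two points of a scattered pair may still be exchanged by a group element, as always happens for a dihedral group. The following lemma controls this effect. For $x,y$ in a class $C$, the setwise stabilizer $\G_{\{x,y\}}$ preserves $C$. Let $\Pi_{xy}$ be the orthogonal projection of $\R[C]$ onto the functions fixed by $\G_{\{x,y\}}$.

\begin{lemma}\label{lem:swap}
If $x,y$ are independent and uniform on $C$, then $\E\,\Pi_{xy}\succeq\frac13I$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group induced on $C$ by its setwise stabilizer. Call $(x,y)$ \emph{good} if $x\ne y$ and only the identity of $\Gamma$ fixes both points. Each $x$ has at most $\theta\cdot\#C$ partners that are not good, where $\theta=2s\beta$. A good pair is exchanged by at most one element $\sigma_{xy}\in\Gamma$, which is then an involution. For a good pair, $\Pi_{xy}=(I+\sigma_{xy})/2$ if this element exists, and $\Pi_{xy}=I$ otherwise.

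Let $p$ be the probability that $(x,y)$ is good and exchanged. Let $M$ be the expectation of the matrix $\sigma_{xy}$ times the indicator of this event. Then
\[
\E\,\Pi_{xy}\succeq(1-\theta-p)I+\tfrac12(pI+M).
\]
The matrix $M$ is symmetric and nonnegative, with row sums $p$. Each involution occurs as $\sigma_{xy}$ with probability at most $1/\#C$. Hence the entries of $M$ are at most $1/\#C$ at good pairs, and at most $s/\#C$ elsewhere.

Split $M=M_1+M_2$ accordingly. The row sums of $M_2$ are at most $\theta s$, so $\|M_2\|\le\theta s$. Let $J\succeq0$ be the matrix with all entries $1/\#C$. Then $J-M_1$ is symmetric and nonnegative, with row sums at most $1-p+\theta s$. Therefore $M\succeq-(1-p+2\theta s)I$. It follows that $\E\,\Pi_{xy}\succeq(\frac12-\theta-\theta s)I\succeq\frac13I$.
\end{proof}

We use two standard matrix inequalities~\cite{Tropp}. If $Z_i$ are independent random $d\times d$ matrices with $0\preceq Z_i\preceq I$ and $\sum_i\E Z_i\succeq\nu I$, then
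\begin{equation}\label{eq:chernoff}
\Pr\Big\{\lambda_{\min}\Big(\sum_iZ_i\Big)\le\nu/2\Big\}\le d\,e^{-\nu/8}.
\end{equation}
If $E_i$ are fixed $d_1\times d_2$ matrices and $\epsilon_i$ are independent uniform signs, then
\begin{equation}\label{eq:signs}
\Pr\Big\{\Big\|\sum_i\epsilon_iE_i\Big\|\ge\lambda\Big\}\le(d_1+d_2)\exp\Big(-\frac{\lambda^2}{2\sum_i\|E_i\|^2}\Big).
\end{equation}

\begin{lemma}\label{lem:rank}
For each $j$ there is a point $a'\in V_j^\perp$ at which $dT_{a'}$ is injective on $\R[\X]$.
\end{lemma}

\begin{proof}
We find a sparse point at which the differential is well conditioned, and then project it onto $V_j^\perp$.

Write $u_C$ for the restriction of $u$ to a class $C$, and $\ip{u,v}_C=\ip{u_C,v_C}$. Let $B(u_1,u_2,u_3)$ be the restriction of $\sum_g gu_1\otimes gu_2\otimes gu_3$ to the triples that lie within one class. Then
\begin{equation}\label{eq:gram}
\ip{B(u_1,u_2,u_3),B(v_1,v_2,v_3)}=\#\G\sum_{g,C}\prod_{i=1}^3\ip{u_i,gv_i}_C .
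\end{equation}
Put $D_a(u)=B(a,a,u)+B(a,u,a)+B(u,a,a)$. This is a restriction of $dT_a(u)$, so it suffices to make $D_{a'}$ injective. By \eqref{eq:gram},
\begin{equation}\label{eq:split}
\|D_a(u)\|^2=3\|B(a,a,u)\|^2+6\,\#\G\cdot R(u),\qquad
R(u)=\sum_{g,C}\ip{a,ga}_C\ip{a,gu}_C\ip{u,ga}_C .
\end{equation}

\emph{Step 1: a sparse point.} Let $t=2\lceil N^4\rceil$. Sample $t$ independent uniform points $z_i$ in each class, with independent signs $\epsilon_i$, and put $a=\sum_i\epsilon_ie_{z_i}$. There are $kt\le4N^5$ sample points. With positive probability, the sample is scattered and the following two inequalities hold for every class $C$ and all $u$:
\begin{equation}\label{eq:events}
\sum_{i\ne i':\ z_i,z_{i'}\in C}\Pi_{z_iz_{i'}}\succeq\frac{t^2}8I,
\qquad
\sum_g\ip{a,gu}_C^2\le tN^2\|u\|^2 .
\end{equation}

Indeed, by Lemma~\ref{lem:scatter} the sample fails to be scattered with probability $O(N^{-79})$. For the first inequality we use Hoeffding's device of splitting a sum over pairs into sums of independent terms. The unordered pairs of $t$ indices split into $t-1$ perfect matchings. By Lemma~\ref{lem:swap} and \eqref{eq:chernoff}, each matching contributes at least $(t/12)I$, except with probability $ne^{-t/48}$. Ordered pairs count each matching twice, and $2(t-1)t/12\ge t^2/8$.

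For the second inequality, apply \eqref{eq:signs} to the maps $E_i:u\mapsto(u(g^{-1}z_i))_{g\in\G}$, which satisfy $\|E_i\|^2\le s$. It fails with probability at most $(n+sn)e^{-N^2/(2s)}\le2sn^{1-N/2}$. Summed over all classes and matchings, the failure probabilities are less than $1$. Fix a successful sample.

\emph{Step 2: the first term of \eqref{eq:split}.} The entry of $B(a,a,u)$ at $(x,y,w)\in C^3$ is
\[
\sum_ga(gx)a(gy)u(gw).
\]
Suppose that $x,y$ are distinct sample points. By (ii), only $g\in\G_{\{x,y\}}$ contribute. So the sum of the squared entries over $w\in C$ is $(\#\G_{\{x,y\}})^2\|\Pi_{xy}u_C\|^2$. The same sum occurs at each of the $\#\G/\#\G_{\{x,y\}}$ unordered pairs in the orbit of $\{x,y\}$, in both orders. Distinct sample pairs have distinct orbits. Hence \eqref{eq:events} gives
\[
\|B(a,a,u)\|^2\ge\#\G\cdot\frac{t^2}8\|u\|^2 .
\]

\emph{Step 3: the second term.} If $g$ fixes $C$ pointwise, the corresponding term of $R(u)$ is $t\ip{a,u}_C^2\ge0$. Otherwise $|\ip{a,ga}_C|\le2$. For suppose that $g^{-1}$ maps three sample points of $C$ into the sample. By (ii) it preserves each of their three pairs, so it fixes all three points. By (iii) it then fixes $C$ pointwise.

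Since $\ip{u,ga}_C=\ip{a,g^{-1}u}_{g^{-1}C}$, the Cauchy--Schwarz inequality and \eqref{eq:events} now give $R(u)\ge-2ktN^2\|u\|^2$. Together with Step 2,
\begin{equation}\label{eq:cond}
\|D_a(u)\|^2\ge3\,\#\G\Big(\frac{t^2}8-4tN^3\Big)\|u\|^2\ge\#\G\cdot\|u\|^2 .
\end{equation}

\emph{Step 4: deleting a summand.} Let $P$ be the orthogonal projection onto $V_j$, and put $a'=a-Pa$. A real irreducible module has dimension at most $2\sqrt{\#\G}$, so $\eta:=\rank P/n\le2\sqrt{s/n}$. For any orthogonal projection $Q$ that commutes with $\G$, transitivity gives
\[
\sum_g\ip{Qe_y,gQe_y}^2=\sum_g\ip{Qe_y,e_{gy}}^2=\#\St\cdot\|Qe_y\|^2\le s\cdot\frac{\rank Q}{n}.
\]
Restricting a tensor does not increase its norm. So by the Cauchy--Schwarz inequality,
\[
\|B(Pe_x,Qe_y,u)\|^2\le\#\G\sum_g\ip{Pe_x,gPe_x}\ip{Qe_y,gQe_y}\ip{u,gu}
\le\#\G\cdot s\sqrt\eta\,\|u\|^2 .
\]
Now $B(a,a,u)-B(a',a',u)=B(Pa,a,u)+B(a',Pa,u)$. Expand both terms over the sample, and use the last bound with $Q=I$ and $Q=I-P$. This gives
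\[
\|D_a(u)-D_{a'}(u)\|\le6(kt)^2s^{1/2}\eta^{1/4}\sqrt{\#\G}\,\|u\|
=O(N^{11}n^{-1/8})\sqrt{\#\G}\,\|u\| .
\]
As $n\ge N^{100}$, the factor $O(N^{11}n^{-1/8})$ is less than $1$. By \eqref{eq:cond}, $D_{a'}$ is injective.
\end{proof}

It remains to identify the permutations that are not detected.

\begin{lemma}\label{lem:closure}
For $3\le\w\le N$ we have $\Hh_\w=\G^{(\w)}$.
\end{lemma}

\begin{proof}
Let $h\in\Hh_\w$. On any scattered tuple of length between $3$ and $\w$, $h$ agrees with an element of $\G$. Indeed, for some $g\in\G$ the permutation $g^{-1}h$ preserves the underlying set. It also preserves the $\G$-orbits of pairs. By (ii) it preserves each pair of the tuple, and so it fixes each point.

Next we show that on each class $C$, $h$ agrees with a single element $g_C\in\G$. By Lemma~\ref{lem:scatter}, for every $y\in C$ the triple $(y,y_1,y_2)$ is scattered for at least $90\%$ of the pairs $(y_1,y_2)\in C^2$. So some pair $(y_1,y_2)$ works for all $y$ in a set $C'$ containing at least $90\%$ of $C$. The elements of $\G$ obtained from these triples agree at $y_1$ and $y_2$, so by (iii) they agree on $C$. Let $g_C$ be one of them. Then $h=g_C$ on $C'$. An arbitrary $y\in C$ lies in a scattered triple whose other two points are in $C'$, because $0.9+0.9^2>1$. The element obtained from that triple agrees with $g_C$ on $C$, again by (iii). So $hy=g_Cy$.

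Now take any $x_1,\dots,x_\w$, in classes $C_1,\dots,C_\w$. Choose $y_i\in C_i$ independently and uniformly. For each $i$ fix an index $i'\ne i$. Given $y_{i'}$, at most $s$ elements $g\in\G$ satisfy $gy_{i'}=hy_{i'}$. Apply admissibility to $g_{C_i}^{-1}g$. It shows that each such $g$ either agrees with $h$ on all of $C_i$, or agrees with $h$ at $y_i$ with probability at most $\beta$.

Since $4\w^4s\beta+\w s\beta<1$, we can choose a scattered tuple $(y_i)$ for which no agreement of the second kind occurs. An element $g\in\G$ that agrees with $h$ on this tuple then agrees with $h$ on every $C_i$. In particular $hx_i=gx_i$ for all $i$. Thus $h\in\G^{(\w)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Under either hypothesis there is an admissible partition. By Lemmas~\ref{lem:delete} and~\ref{lem:rank}, order three is rigid, and so is every higher order. Proposition~\ref{pro:H} and Lemma~\ref{lem:closure} give the main assertion for $3\le\w\le N$. By \eqref{eq:cl}, $\cl(\G)\le N$. So the generic class is already $\G a$ at order $\lfloor N\rfloor$, and the assertion follows for larger $\w$ too.

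The formula and the bound for $\w^*$ follow from $\w^*\ge3$ and \eqref{eq:cl}. Under (b), the non-identity elements of $\St$ fix fewer than $n$ points in total. So $\G$ has a base of length two, and $\cl(\G)\le3$. For $s\ge2$ the bound is attained by Example~\ref{eg:parity} with $m=\lfloor\log_2s\rfloor+2$ and $\ell$ large. For $s=1$ every large space attains it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}:}

We again treat the two conditions of Proposition~\ref{pro:H} separately, starting with rigidity.

\begin{lemma}\label{lem:rigid}
Let $p_1,\dots,p_r$ be distinct points, and suppose that all orbits of their pointwise stabilizer $\K$ have size at most an integer $\tau$. Then the order $r(r+1)+2\tau-1$ is rigid.
\end{lemma}

\begin{proof}
Put $d=r(r+1)/2+\tau-1$. A \emph{covariant} is a polynomial map $\C[\X]\to\C[\X]$ that commutes with $\G$. Suppose that $n$ covariants of degree at most $d$ are linearly independent at some point. Let $M_a$ be the matrix whose columns are their values at $a$. It is invertible for generic $a$.

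The entries of $M_a^{\mathsf T}M_a$ and $M_a^{\mathsf T}\diag(a)M_a$ are invariants of degree at most $2d+1$. So if $b\sim_{2d+1}a$, then $M_b$ is invertible and
\[
M_b^{-1}\diag(b)M_b=M_a^{-1}\diag(a)M_a .
\]
Comparing eigenvalues shows that $b$ is a rearrangement of $a$. It therefore suffices to find one point at which the covariants of degree at most $d$ span $\C[\X]$.

Let $Z=\{p_1,\dots,p_r\}$, and let $v$ be an injective function on $\X\setminus Z$. Define $a_\epsilon(p_i)=i$, and $a_\epsilon=\epsilon v$ off $Z$. For each $i$, take a one-variable polynomial of degree at most $\tau+r-1\le d$ that vanishes to order $\tau$ at $0$, equals $1$ at $i$, and vanishes at the rest of $\{1,\dots,r\}$. Applied entrywise, it gives a covariant $\Psi_i$ with $\Psi_i(a_\epsilon)=e_{p_i}+O(\epsilon^\tau)$, where the error is supported off $Z$.

For $y\notin Z$ and $0\le j<\tau$, define the covariant
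\[
\Phi_{y,j}(a)=\sum_{g\in\G}\ \prod_{i=1}^r\binom{a(gp_i)}{i}\cdot a(gy)^j\,e_{gy},
\]
which has degree at most $d$. At $a_0$ the product is nonzero only if $a_0(gp_i)\ge i$ for all $i$. By downward induction on $i$, this means that $g\in\K$, and the product is then $1$. So as $\epsilon\to0$, the part of $\epsilon^{-j}\Phi_{y,j}(a_\epsilon)$ off $Z$ tends to a positive multiple of $v^j\mathbf 1_{\K y}$.

The entries on $Z$ are $O(\epsilon^{-j})$. Cancelling them with the vectors $\Psi_i(a_\epsilon)$ changes the other entries by $O(\epsilon)$. By the Vandermonde determinant, the vectors $v^j\mathbf 1_{\K y}$ and $e_{p_i}$ span $\C[\X]$. Hence the covariants span at $a_\epsilon$ for small $\epsilon\ne0$.
\end{proof}

Call a labelling \textbf{distinguishing} if only the identity of $\G$ fixes it.

\begin{lemma}\label{lem:label}
If $c$ is distinguishing, then $\Hh_\w=\G$ for $\w\ge|c|+\max c+1$.
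\end{lemma}

\begin{proof}
Let $h\in\Hh_\w$ and $q=\max c+1$. After multiplying by an element of $\G$, we may assume that $hc=c$. For each $x$ there is $g\in\G$ with $h(c+qe_x)=g(c+qe_x)$, that is, $c+qe_{hx}=gc+qe_{gx}$. Each side is at least $q$ at exactly one point, so $hx=gx$. Then $gc=c$, so $g$ is the identity and $hx=x$.
\end{proof}

We now look for a distinguishing labelling of small weight. We use two published results. First, a transitive group on $n>1$ points has a distinguishing labelling with at most $48(\#\G)^{1/n}$ distinct values~\cite{DHM}. Second, a primitive group on $n$ points that does not contain $\Alt(\X)$ has order less than $4^n$~\cite{PS}. We also need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:support}
For $U\subseteq\X$, the subgroup of $\G$ that fixes $\X\setminus U$ pointwise has order at most $(\#\G)^{\#U/n}$.
\end{lemma}

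\begin{lemma}\label{lem:light}
Fix $\epsilon>0$, and let $s$ be large in terms of $\epsilon$. If $\#\St\le s$ and $\G$ does not contain $\Alt(\X)$, then there is a distinguishing labelling of weight at most $\frac14(1+2\epsilon)^2\mu^2$.
\end{lemma}

\begin{proof}
Put $L=\ln s$, so that $\mu=L/\ln L$.

\emph{Case 1: $n\le(1+\epsilon)\mu$.} If $\G$ is primitive, the two cited results give a distinguishing labelling with values below $192$. Its weight is at most $192n$.

Otherwise $\G$ preserves a partition into $\ell$ blocks of size $m$, where $2\le m\le n/2$. Let $j=\lceil\sqrt{2\ell}\,\rceil$, so that $\binom{m+j}{m}\ge\binom{j+2}{2}\ge\ell$. Label each block bijectively by an $m$-subset of $\{0,\dots,m+j-1\}$, using different subsets for different blocks. This labelling is distinguishing. Its weight is at most $n(m/2+j)\le n^2/4+O(n^{3/2})$.

\emph{Case 2: $(1+\epsilon)\mu<n\le L\ln^2L$.} Here $(\#\G)^{1/n}\le2e^{L/n}\le2L^{1/(1+\epsilon)}$. By~\cite{DHM}, some distinguishing labelling has weight at most $96L^{1/(1+\epsilon)}n=o(\mu^2)$.

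\emph{Case 3: $n>L\ln^2L$.} We choose disjoint sets $U_1,U_2,\dots$, give the points of $U_i$ the label $i$, and give all other points the label $0$. At each stage, $U$ denotes the union of the chosen sets and $\K$ the stabilizer of the current labelling. Let $U_1$ be a single point, so that $\#\K\le s$. Put $q=\lceil L^{1/3}\rceil$.

In the first phase, try to pick $x_1,\dots,x_q\notin U$ in turn, so that the orbit of each $x_i$ under the pointwise stabilizer of $x_1,\dots,x_{i-1}$ in $\K$ has size more than $q^2$. If this succeeds, take $\{x_1,\dots,x_q\}$ as the next set and repeat. Each success divides $\#\K$ by at least $q^{2q}/q!\ge e^q$, so there are at most $L/q$ successes. When an attempt fails, add the points already picked in that attempt as singleton sets. All orbits of $\K$ outside $U$ now have size at most $q^2$.

The second phase follows~\cite{Tym}. Take one point from each nontrivial orbit of $\K$ outside $U$, and let $\K'$ be the pointwise stabilizer of these points in $\K$. Go through the points, keeping only those that shrink the pointwise stabilizer of the points kept so far. At most $\log_2[\K:\K']$ points are kept, and they form the next set. They lie in different orbits of $\K$, so their setwise stabilizer in $\K$ is $\K'$. Each such round reduces the largest orbit size outside $U$. After at most $q^2$ rounds, $\K$ fixes $\X\setminus U$ pointwise.

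The two phases use $O(L^{2/3})$ labels, and $\#U\le1+L+q+L/\ln2\le3L$. So the weight so far is $O(L^{5/3})$. By Lemma~\ref{lem:support},
\[
\ln\#\K\le\frac{3L(L+\ln n)}{n}=O(L/\ln^2L)=o(\mu).
\]
Hence $\K$ has a base of $o(\mu)$ points. Relabel these points with distinct new labels, as small as possible. This adds $o(\mu^2)$ to the weight. An element that preserves the final labelling fixes the relabelled points, so it also preserves the previous labelling. It thus lies in $\K$ and fixes a base of $\K$. So the final labelling is distinguishing, and its weight is $o(\mu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $L=\ln s$ and $\tau=\lfloor L^2/\ln^3L\rfloor=o(\mu^2)$. Choose $p_1$ arbitrarily. As long as the stabilizer of the chosen points has an orbit of size more than $\tau$, choose the next point in such an orbit. This stops after
\[
r\le1+L/\ln\tau=(\tfrac12+o(1))\mu
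\]
points. By Lemma~\ref{lem:rigid}, an order of $(\frac14+o(1))\mu^2$ is rigid.

If $\G=\Sym(\X)$, then $\Hh_\w=\G$ for all $\w$. If $\G$ does not contain $\Alt(\X)$, take the labelling $c$ of Lemma~\ref{lem:light}. Renaming its values as consecutive integers from $0$, in the same order, does not increase its weight, and gives $\max c\le\sqrt{2|c|}$. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:label} gives $\Hh_\w=\G$ at an order of $(\frac14+o(1))\mu^2$. Proposition~\ref{pro:H} now gives the bound in (a). For sharpness, take Example~\ref{eg:two} with the largest block size that $s$ permits. By Stirling's formula this size is $(\frac12+o(1))\mu$.

For (b), Stirling's formula gives $m=(1+o(1))\mu$. So for large $s$, $\binom m2$ exceeds the bound in (a). The only remaining groups are the alternating groups on at most $m$ points, and Example~\ref{eg:alt} gives their orders.
\end{proof}

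\section{Conclusion}

For generic data on a homogeneous space that is large compared with its stabilizer, correlations up to any order $\w\ge3$ determine the data exactly up to the $\w$-closure of the group. Without a size assumption, and for large stabilizers, the alternating group is the unique worst case. Two questions remain open: whether $n_0(s)$ can be taken polynomial in $s$ with no condition on fixed points, and whether the triple-correlation can be inverted efficiently under the hypotheses of Theorem~\ref{thm:large}.

\appendix
\section{[Appendix] Proofs of Lemmas \ref{lem:partition}, \ref{lem:scatter} and \ref{lem:support}}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
We may assume that $s$ is an integer. Let $f(g)$ be the fraction of points fixed by $g$. Then $\sum_gf(g)=\#\St\le s$. An element with a fixed point is conjugate into $\St$, so $f$ takes at most $s$ nonzero values. Put
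\[
\alpha_0=1,\qquad Y_j=\frac{s\ln n}{\alpha_j},\qquad \alpha_{j+1}=Y_j^{-101(s+1)} .
\]
One of the intervals $(\alpha_{j+1},\alpha_j]$ with $0\le j\le s$ contains no value of $f$. Fix such a $j$. We have $j\ge1$, since $f$ equals $1$ at the identity.

The set $W=\{g:f(g)>\alpha_j\}$ contains the identity, is closed under conjugation, and has at most $s/\alpha_j\le Y_j$ elements. Put $x$ and $y$ in the same class if $W\cap\G_x=W\cap\G_y$. This partition is $\G$-invariant. Each set $W\cap\G_x$ is nonempty and has at most $s$ elements. So $k\le Y_j^s$, and $N\le Y_j^{s+1}$.

An element of $W$ fixes all or none of the points of each class. Any other element fixes at most a fraction $k\alpha_{j+1}\le kN^{-101}\le\beta$ of each class. Finally, $N$ is at most a power of $s\ln n$ whose exponent depends only on $s$. So $n/k\ge N^{100}$ when $n$ is large in terms of $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scatter}]
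A given pair of the points coincides with probability at most $k/n\le\beta$.

Given two different pairs of indices, some random point belongs to exactly one of the pairs. Condition on all the other points. At most $2s$ values of the remaining point put the two pairs in one orbit, because at most $s$ group elements send one given point to another. So this happens with probability at most $2s\beta$.

For (iii), condition on one point of the pair, leaving a random one. The stabilizer of the first point has at most $s$ elements. Each of them that does not fix the class pointwise fixes the random point with probability at most $\beta$. A union bound gives a total failure probability of at most $r^2\beta+2r^4s\beta+r^2s\beta\le4r^4s\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:support}]
Write $\G[U]$ for the subgroup in question. Identify $\X$ with $\{1,\dots,n\}$, let $I_i=\{1,\dots,i\}$, and let $w_i$ be the logarithm of the index of $\G[I_{i-1}]$ in $\G[I_i]$. Then $\sum_iw_i=\ln\#\G$.

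We have $\G[U\cap I_{i-1}]=\G[U\cap I_i]\cap\G[I_{i-1}]$. So the index of this subgroup in $\G[U\cap I_i]$ is at most $e^{w_i}$, and it is $1$ if $i\notin U$. Hence $\ln\#\G[U]\le\sum_{i\in U}w_i$. Apply this to each translate $gU$, for which the left side is unchanged, and average over $g$. By transitivity, the right side averages to $(\#U/n)\ln\#\G$.
\end{proof}

\end{document}
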